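# Robustness versus Communication Radius in Descriptor Networks: A Convex Procedure with the Optimal Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate at which the coprime factor stability margin of distributed control laws approaches the centralized optimum as the communication radius $r$ grows. The plant is a possibly improper descriptor network with nearest-neighbor coupling on an arbitrary finite graph. Its data and its stabilizability, detectability and regularity constants are bounded by $\kappa$. Once $r$ exceeds a fixed power of $\kappa$, one semidefinite program yields a Network Realization Function (NRF) law of radius $r$ and local order at most $r$, whose squared margin is within $\kappa^{O(1)}/r^2$ of the centralized one. Conversely, for every $r$ we construct a network with $\kappa=4$ on which every linear time-invariant NRF law of radius $r$, of any order, loses at least $1/(5000(r+1)^2)$. The main tool is a quantitative Nehari theorem whose solution is a polynomial in the data.

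## I. Introduction

### A. Motivation

In the NRF architecture [2], subcontrollers exchange only measurements and commands. Sperilă, Oară, Ciubotaru and Sabău [1] reduce the design of sparse, robustly stabilizing NRF laws for descriptor networks to structured $\mathcal H_\infty$ model matching. Their main result, Theorem IV.1, treats this problem by the iterative relaxation of [3], under the hypothesis that it is feasible. Feasibility depends on the sparsity pattern, the factorization, the order and the requested margin, and the theorem does not say how to choose them. In particular, it leaves open how much robustness sparsity costs.

The analogous question for quadratic costs has received much attention since the work on spatially invariant systems in [4]. For the linear-quadratic regulator, Shin et al. [5] prove that the loss is exponentially small in the radius on graphs of subexponential growth. Zhang, Li and Li [6] allow decaying couplings, with a rate that deteriorates polylogarithmically in the network size. Zhou and Matias [7] obtain logarithmic radii for a prescribed loss per node through System-Level Synthesis.

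These results do not settle the question for the stability margin. The usual near-optimal controller [8] involves an inverse that becomes singular at the optimum, so truncating it gives no uniform decay rate. We show that the worst-case loss is in fact polynomial, and we find its exponent. We know of no earlier matching bounds of this kind for an $\mathcal H_\infty$ criterion.

### B. Paper structure and contributions

Section II fixes the notation, and Section III-A states the problem and the conditioning assumptions. The contributions are as follows.

1. Section III-B adapts the Nehari reduction of [8] into a convex certificate for NRF laws, which needs no sparse Bézout identity.
2. Section III-C shows that the normalized coprime factors of a conditioned network are localized in operator norm on every graph.
3. Section III-D solves the Nehari problem to accuracy $O(N^{-2})$ by universal noncommutative polynomials of degree $O(N)$.
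4. Section IV improves Theorem IV.1 of [1]. For radius-$r$ patterns, the feasibility hypothesis becomes a conclusion, the iteration becomes one convex program, and the loss is $O(r^{-2})$ with no logarithmic factor.
5. Section V proves that no NRF design can improve this rate in the worst case.

Section VI concludes, and the longer proofs are collected in the Appendix.

## II. Preliminaries

### A. Nomenclature and definitions

All transfer function matrices (TFMs) are real-rational. A TFM is *stable* if it has no poles in the closed right half-plane or at infinity. It is a *unit* if it is stable and has a stable inverse. We write $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_\infty$ for the supremum of the norm over frequency. The pseudoinverse of $E$ is $E^\dagger$, and the diagonal part of $Y$ is $Y^{\rm diag}$.

The network has $m$ inputs and is described by a regular pencil:
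$$E\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad \mathbf G=C(sE-A)^{-1}B+D. \tag{1}$$

Every equation and every component of $x,u,y$ is assigned to a node of a finite undirected graph. A matrix or TFM has *radius* $r$ if each entry vanishes whenever the nodes of its row and column are more than $r$ edges apart. The same definition applies to operators on vector-valued sequences, with time indices ignored. We denote the set of objects of radius $r$ by $\mathcal S_r$, and the operator norm distance to it by $\operatorname{dist}(\cdot,\mathcal S_r)$. Note that $\mathcal S_r\mathcal S_{r'}\subset\mathcal S_{r+r'}$.

For a fixed $s_0>0$, we use the variable
$$z=\frac{s_0-s}{s_0+s},$$
in which stable TFMs are analytic on the closed unit disc. Square brackets denote evaluation in $z$, and $\mathbf G^\sim[z]:=\mathbf G[1/z]^\top$. We identify the Hardy space $\mathcal H_2$ of the disc with $\ell^2$. On it, $\mathsf T$ is the forward shift and $e_j$ is the embedding into coordinate $j\ge0$.

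### B. Coprime factors and the stability margin

Let $\mathbf G=\widehat{\mathbf N}\widehat{\mathbf M}^{-1}$ be a normalized right coprime factorization (NRCF). This means that
$$\mathbf V:=\begin{bmatrix}\widehat{\mathbf M}\\ \widehat{\mathbf N}\end{bmatrix}=\sum_{k\ge0}V_kz^k$$
is stable, has a stable left inverse and satisfies $\mathbf V^\sim\mathbf V=I$. Let $\sigma$ be the norm of the Hankel operator $[V_{i+j+1}]_{i,j\ge0}$.

As in [1], the class $\mathcal C^\epsilon_{\mathbf G}$ consists of the TFMs $\mathbf G_\Delta=\mathbf N_\Delta\mathbf M_\Delta^{-1}$ with
$$\mathbf V_\Delta:=\begin{bmatrix}\mathbf M_\Delta\\ \mathbf N_\Delta\end{bmatrix}=\mathbf V+\mathbf\Delta,\qquad \mathbf\Delta\text{ stable},\quad \|\mathbf\Delta\|_\infty<\epsilon,\quad \det\mathbf M_\Delta\not\equiv0 .$$

A controller $\mathbf K$ *stabilizes* $\mathbf G$ if
$$\mathbf T:=\begin{bmatrix}I\\ \mathbf G\end{bmatrix}(I-\mathbf K\mathbf G)^{-1}\begin{bmatrix}I&-\mathbf K\end{bmatrix} \tag{2}$$
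exists and is stable. Its *margin* is $b(\mathbf K):=1/\|\mathbf T\|_\infty$, and $b_{\rm opt}$ is the supremum over all stabilizing controllers [8], [9]. The norm condition in Theorem III.1 of [1] is exactly $\epsilon\le b(\mathbf K)$.

An *NRF law* is a relation
$$u=\mathbf\Phi u+\mathbf\Gamma y,$$
where $\mathbf\Phi$ and $\mathbf\Gamma$ are proper, $\mathbf\Phi^{\rm diag}=0$ and $I-\mathbf\Phi(\infty)$ is invertible. Each row is one subcontroller. Following [1], [2], the law *stabilizes* $\mathbf G$ if $[\mathbf\Phi\ \ \mathbf\Gamma]$ stabilizes $[I\ \ \mathbf G^\top]^\top$, which accounts for disturbances on the communicated commands. Its margin is that of $\mathbf K=(I-\mathbf\Phi)^{-1}\mathbf\Gamma$.

## III. Theoretical results

### A. Problem statement

For $\kappa\ge2$, we call the network (1) *$\kappa$-conditioned* if the following hold.

- **(C1)** The matrices $E,A,B,C,D$ have radius $1$. They and $E^\dagger$ have norm at most $\kappa$.
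- **(C2)** There are matrices $F,H$ of norm at most $\kappa$, not necessarily sparse, such that $(sE-A-BF)^{-1}$ and $(sE-A-HC)^{-1}$ are stable with norm at most $\kappa$.
- **(C3)** For some $s_0\in[1/\kappa,\kappa]$, the value $\mathbf G(s_0)$ is finite and has norm at most $\kappa$.

We use this $s_0$ to define $z$. The conditions quantify the standing assumptions of [1]: every regular, strongly stabilizable and strongly detectable realization of radius $1$ satisfies them for some $\kappa$. The size, degree and growth of the graph are unrestricted.

Let $b_r$ be the supremum of the margins of stabilizing NRF laws with $\mathbf\Phi,\mathbf\Gamma\in\mathcal S_r$, and set $b_r=0$ if there are none. We will prove that, for an absolute constant $a$, all $\kappa\ge4$ and all integers $r\ge1$,
$$\boxed{\ \frac1{5000(r+1)^2}\ \le\ \sup_{\kappa\text{-conditioned networks}}\big(b_{\rm opt}^2-b_r^2\big)\ \le\ \frac{\kappa^a}{r^2}.\ } \tag{3}$$

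Below, $c$ denotes an absolute constant, and $\Lambda\ge1$ denotes a constant bounded by an absolute power of $\kappa$. Both may increase from one occurrence to the next.

### B. A convex certificate for NRF-based control laws

A stable TFM $\mathbf L=[\widetilde{\mathbf Y}\ \ -\widetilde{\mathbf X}]$ is *implementable* if $\widetilde{\mathbf Y}(\infty)$ and $\widetilde{\mathbf Y}^{\rm diag}(\infty)$ are invertible. It then defines the NRF law
$$\mathbf\Phi=I-(\widetilde{\mathbf Y}^{\rm diag})^{-1}\widetilde{\mathbf Y},\qquad \mathbf\Gamma=(\widetilde{\mathbf Y}^{\rm diag})^{-1}\widetilde{\mathbf X}, \tag{4}$$
which inherits the zero entries of $\mathbf L$. For any stable $\mathbf L$, the TFM $\mathbf L+\alpha[I\ \ 0]$ is implementable for all sufficiently small $\alpha\ne0$.

The next result is the reduction of Glover and McFarlane [8], adapted to improper plants and NRF laws.

**Proposition III.1.** *Let $\mathbf G_0$ be an $m\times m$ unit, let $\mathbf L$ be stable and let $\epsilon\in(0,1]$.*

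**(a)** *If $\mathbf L$ is implementable and $\|\mathbf V^\sim-\mathbf G_0\mathbf L\|_\infty^2\le1-\epsilon^2$, then the law (4) has margin at least $\epsilon$ and stabilizes every member of $\mathcal C^\epsilon_{\mathbf G}$.*

**(b)** *If $\mathbf G_0\mathbf L\mathbf V=I$ and $\|\mathbf G_0\mathbf L\|_\infty\le1/\epsilon$, then $\|\mathbf V^\sim-\epsilon^2\mathbf G_0\mathbf L\|_\infty^2\le1-\epsilon^2$.*

**(c)** *The centralized optimum satisfies $b_{\rm opt}^2=1-\sigma^2$.*

*Proof.* Given in the Appendix.

### C. Localization of the normalized coprime factors

To use this certificate with a sparse $\mathbf L$, we first need $\mathbf V$ to be nearly sparse.

**Lemma III.1.** *A $\kappa$-conditioned network has $b_{\rm opt}\ge1/\Lambda$. It has an NRCF with $\widehat{\mathbf M}(s_0)\succ0$, and this NRCF satisfies*
$$\|V_k\|\le\Lambda e^{-k/\Lambda},\qquad \operatorname{dist}(V_k,\mathcal S_r)\le\Lambda e^{-(k+r)/\Lambda}\qquad(k,r\ge0). \tag{5}$$

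*Proof.* Given in the Appendix.

**Remark III.1.** The proof uses polynomial approximation, as Demko, Moss and Smith [10] did for inverses of band matrices. We keep the approximating polynomial instead of discarding distant entries, so we never count the nodes in a ball. The required NRCF is obtained from any other by a polar decomposition of $\widehat{\mathbf M}(s_0)$.

### D. A polynomial solution of the Nehari problem

Passing from $\mathbf V$ to a near-optimal $\mathbf L$ is the ill-conditioned step. The following theorem performs it without inverting any operator.

**Theorem III.1.** *Let $\mathbf R=\sum_{k\ge1}R_kz^{-k}$ have real matrix coefficients, with*
$$0<\rho:=\sum_{k\ge1}k^2\|R_k\|<\infty ,$$
*and let $\sigma_R$ be the norm of $[R_{i+j+1}]_{i,j\ge0}$. For an integer $N\ge1$, let $\mathsf H$ be the Hankel operator of $R_1,\dots,R_N,0,0,\dots$, and put $\gamma^2=\sigma_R^2+4\rho^2/N^2$.*

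*Then there is a polynomial $\mathbf Q=\sum_{k=0}^NQ_kz^k$ such that*
$$\|\mathbf R+\mathbf Q\|_\infty^2\le\sigma_R^2+\frac{c\rho^2}{N^2} \tag{6}$$
*and*
$$Q_k=e_0^*\,\mathsf H\;p_k\big(\mathsf H^*\mathsf H/\gamma^2,\mathsf T,\mathsf T^*\big)\,e_0 . \tag{7}$$
*Each $p_k$ is a real noncommutative polynomial that depends only on $N$ and $k$. Its degree is at most $cN$, and the moduli of its coefficients sum to at most $c^N$.*

*Proof.* Given in the Appendix.

**Remark III.2.** The construction starts from the central solution of commutant lifting theory [11]. We replace its inverse by a power series in an auxiliary variable $\zeta$, whose order tracks the polynomial degree, and average over $\zeta$ with a Jackson kernel [12]. The average keeps only terms of *total* order at most $N$, so the degrees of repeated inversions do not accumulate. This bookkeeping was suggested by the transducers of [13].

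## IV. Convex procedure with the optimal rate

### A. Procedure setup and numerical formulation

For a given radius $r\ge1$, the procedure has three steps.

*Step 1.* Compute the NRCF with $\widehat{\mathbf M}(s_0)\succ0$, using Lemma III.1 of [1] and Remark III.1.

*Step 2.* Solve
$$\beta_r:=\min\Big\{\|\mathbf V^\sim-\mathbf L\|_\infty:\ \mathbf L=\sum_{k=0}^rL_kz^k,\ L_k\in\mathcal S_r\Big\}. \tag{8}$$

*Step 3.* Add a small multiple of $[I\ \ 0]$ to a minimizer if it is not implementable, and form (4).

Problem (8) is a semidefinite program. Indeed, its cost is the norm of the stable TFM
$$z^r\mathbf V-\sum_{k=0}^rL_k^\top z^{r-k}=\bar D+z\bar C(I-z\bar A)^{-1}\bar B .$$
Realize this TFM by a shift register of length $r$, followed by a minimal realization of $\mathbf V$. Then $\bar A,\bar B$ are fixed and $\bar C,\bar D$ are affine in the $L_k$. By the bounded real lemma [14], the cost is less than $\beta$ if and only if some $X\succ0$ satisfies
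$$\begin{bmatrix}X-\bar A^\top X\bar A&-\bar A^\top X\bar B&\bar C^\top\\ -\bar B^\top X\bar A&\beta^2I-\bar B^\top X\bar B&\bar D^\top\\ \bar C&\bar D&I\end{bmatrix}\succ0 .$$
This inequality is affine in $X$, $\beta^2$ and the $L_k$.

### B. The guaranteed margin

**Theorem IV.1.** *There is an absolute constant $a$ such that the following hold for every $\kappa$-conditioned network and every integer $r\ge1$.*

**(a)** *We have $b_{\rm opt}\ge\kappa^{-a}$ and*
$$1-\beta_r^2\ \ge\ b_{\rm opt}^2-\frac{\kappa^a}{r^2}.$$

**(b)** *Let $\epsilon>0$ satisfy $\epsilon^2<b_{\rm opt}^2-\kappa^a/r^2$. With a sufficiently small perturbation in Step 3, the procedure returns an NRF law of radius $r$ that has margin at least $\epsilon$ and stabilizes every member of $\mathcal C^\epsilon_{\mathbf G}$. Each subcontroller has order at most $r$.*

*Proof.* Part (a) is proved in the Appendix. Under the hypothesis of (b), it gives $\beta_r^2<1-\epsilon^2$. This strict inequality survives Step 3, so Proposition III.1(a) applies with $\mathbf G_0=I$. Row $i$ of (4) is proper and has the common denominator $(s_0+s)^r\widetilde{\mathbf Y}_{ii}$, a polynomial of degree at most $r$. ∎

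This proves the upper bound in (3).

**Remark IV.1.** A weighted form of (8) also covers every instance of Theorem IV.1 of [1], whatever its pattern. Suppose that the problem there is feasible for the right coprime factors $\mathbf V\mathbf G_0$. A solution is a stable $\mathbf L$ with the required pattern, $\mathbf G_0\mathbf L\mathbf V=I$ and $b:=1/\|\mathbf G_0\mathbf L\|_\infty>\epsilon$. Proposition III.1(b) gives
$$\|\mathbf V^\sim-\mathbf G_0(b^2\mathbf L)\|_\infty^2<1-\epsilon^2 .$$
Taylor truncations of $b^2\mathbf L$ keep the pattern and converge uniformly. Minimizing this weighted norm over polynomials with that pattern therefore succeeds at every sufficiently large order. This is the usual finite-basis argument (compare [15]), and we claim no rate for arbitrary patterns.

## V. A worst-case example

### A. Construction of the network

Fix $r\ge1$, and put $n=2r+2$ and $t=1/(10\sqrt n)$. The graph is made of rings, each with nodes numbered $0,\dots,n-1$. We write $i^+$ for the successor of node $i$ on its ring.

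There is one ring of generation $0$. Each node $i$ on a ring of generation at most $r$ has its own child ring $\mathcal R_i$ of the next generation. Node $0$ of $\mathcal R_i$ is joined to $i$ and to $i^+$. Every degree is at most six.

Each node carries one scalar input. Define
$$(Pu)_i=\tfrac12(u_i+u_{i^+}),\qquad(\nabla u)_i=\tfrac12(u_i-u_{i^+}).$$
Let $Jg$ equal $g_i$ at node $0$ of each $\mathcal R_i$, and vanish elsewhere. Let $\Sigma$ be the restriction to the nodes numbered $r+1$. The network is
$$\mathbf G=\begin{bmatrix}z^2P+zB_1\\ zB_2\end{bmatrix},\qquad B_1=tJ\nabla,\quad B_2=t\Sigma,\quad z=\frac{1-s}{1+s}. \tag{9}$$
The outputs of the second block are located at the nodes numbered $r+1$.

To realize (9), take
$$\dot x_1=-x_1+u,\qquad \dot x_2=-x_2+2x_1-u,$$
so that $zu=2x_1-u$ and $z^2u=2x_2-2x_1+u$. The matrices of this realization have radius $1$ and norm at most $4$. Its resolvent is stable with norm at most $3$, and $\mathbf G(1)=0$. Hence the network is $4$-conditioned, with $F=H=0$ and $s_0=1$.

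### B. Achievable performance

**Theorem V.1.** *For the network (9), every stabilizing NRF law of radius $r$, of any order, satisfies*
$$b(\mathbf K)^2\le b_{\rm opt}^2-\frac1{5000(r+1)^2}.$$
*The same bound holds for every stabilizing $\mathbf K$ whose closed-loop map $\mathbf K(I-\mathbf G\mathbf K)^{-1}$ has radius $r$.*

*Proof.* Given in the Appendix.

This completes (3). Since $\kappa^{-a}\le b_{\rm opt}+b_r\le2$, the unsquared loss has the same order. For fixed $\kappa\ge4$, the radius needed to guarantee a loss of at most $\delta$ is therefore $\Theta(\delta^{-1/2})$ as $\delta\to0$.

**Remark V.1.** Each ring encodes a matrix completion problem of Parrott's type [16], in which a parent actuator needs the measurement at the far side of its child ring. An NRF law could try to relay that measurement through the commands on the child ring. The recursion prevents this, because those commands need distant measurements of their own.

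## VI. Conclusion

For conditioned descriptor networks, the worst-case loss of stability margin under radius-$r$ NRF control has order exactly $r^{-2}$, and one semidefinite program attains this order. The statement is about the worst case: particular networks may lose much less, and (8) need not attain $b_r$ on a given network. We have not optimized the power of $\kappa$. As in [1], the design is computed centrally, and the control laws are linear and time-invariant.

## Appendix

### Proof of Proposition III.1

**(a)** Put $\mathbf U=\mathbf G_0\mathbf L\mathbf V$. Since $I-\mathbf U=(\mathbf V^\sim-\mathbf G_0\mathbf L)\mathbf V$ has norm less than $1$, the TFM $\mathbf U$ is a unit. At any frequency and for any unit row vector $w$, the hypothesis gives
$$1-2\operatorname{Re}(w\mathbf Uw^*)+\|w\mathbf G_0\mathbf L\|^2\le1-\epsilon^2 .$$
Hence
$$2\|w\mathbf U\|\ge\epsilon^2+\|w\mathbf G_0\mathbf L\|^2\ge2\epsilon\|w\mathbf G_0\mathbf L\|.$$
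It follows that $\mathbf L':=\mathbf U^{-1}\mathbf G_0\mathbf L$ has norm at most $1/\epsilon$. The map (2) equals $\mathbf V\mathbf L'$, so $b(\mathbf K)\ge\epsilon$.

If $\mathbf\Delta$ is stable and $\|\mathbf\Delta\|_\infty<\epsilon$, then $\mathbf U_\Delta:=\mathbf L\mathbf V_\Delta=\mathbf G_0^{-1}\mathbf U(I+\mathbf L'\mathbf\Delta)$ is a unit. Write
$$\mathbf D=\widetilde{\mathbf Y}^{\rm diag},\qquad \mathbf C=[\mathbf\Phi\ \ \mathbf\Gamma]=[I\ \ 0]-\mathbf D^{-1}\mathbf L,\qquad \mathbf P=\begin{bmatrix}I\\ \mathbf G_\Delta\end{bmatrix}.$$
Then $I-\mathbf C\mathbf P=\mathbf D^{-1}\mathbf U_\Delta\mathbf M_\Delta^{-1}$, and the closed-loop map
$$\begin{bmatrix}I\\ \mathbf P\end{bmatrix}(I-\mathbf C\mathbf P)^{-1}\begin{bmatrix}I&-\mathbf C\end{bmatrix}=\begin{bmatrix}\mathbf M_\Delta\\ \mathbf V_\Delta\end{bmatrix}\mathbf U_\Delta^{-1}\begin{bmatrix}\mathbf D&\ \mathbf L-[\mathbf D\ \ 0]\end{bmatrix}$$
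is stable.

**(b)** At each frequency, the product of $\mathbf V^\sim-\epsilon^2\mathbf G_0\mathbf L$ with its adjoint is
$$(1-2\epsilon^2)I+\epsilon^4\mathbf G_0\mathbf L(\mathbf G_0\mathbf L)^*\preceq(1-\epsilon^2)I .$$

**(c)** By Nehari's theorem [14], $\sigma$ is the infimum of $\|\mathbf V^\sim-\mathbf L\|_\infty$ over stable $\mathbf L$. Since $\mathbf V$ has a stable left inverse, (b) gives $\sigma<1$. Implementable TFMs are dense, so (a) gives $b_{\rm opt}^2\ge1-\sigma^2$.

Conversely, if $\mathbf K$ stabilizes $\mathbf G$, then $\mathbf T=\mathbf V\mathbf L$ with $\mathbf L=\widehat{\mathbf M}^{-1}(I-\mathbf K\mathbf G)^{-1}[I\ \ -\mathbf K]$. This $\mathbf L$ is stable, because $\mathbf V$ has a stable left inverse. It satisfies $\mathbf L\mathbf V=I$ and $\|\mathbf L\|_\infty=1/b(\mathbf K)$. Part (b) gives $\sigma^2\le1-b(\mathbf K)^2$. ∎

### Proof of Lemma III.1

*Step 1: quasi-local operators.* For $\lambda>0$, define
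$$\|T\|_{(\lambda)}=\inf\Big\{\sum_{k\ge0}e^{\lambda k}\|T_k\|:\ T=\sum_{k\ge0}T_k,\ T_k\in\mathcal S_k\Big\}.$$
This norm is submultiplicative, invariant under adjoints and nondecreasing in $\lambda$. It dominates $\|T\|$, and
$$\operatorname{dist}(T,\mathcal S_r)\le e^{-\lambda r}\|T\|_{(\lambda)} . \tag{10}$$

Call $T$ *quasi-local* if $\|T\|_{(1/\Lambda)}\le\Lambda$. Up to a change of $\Lambda$, this is equivalent to having $\|T\|\le\Lambda$ and $\operatorname{dist}(T,\mathcal S_r)\le\Lambda e^{-r/\Lambda}$ for all $r$. One direction is (10). For the other, write $T$ as the telescoping sum of its successive approximants.

Let $X$ be quasi-local and self-adjoint, with spectrum in $\{0\}\cup[1/\Lambda,\Lambda]$. Then $(I-X/\Lambda)^k$ is within $e^{-k/\Lambda^2}$ of the orthogonal projection onto $\ker X$, and its weighted norm is at most $e^{\Lambda k}$. Taking $k=\lfloor r/(2\Lambda^2)\rfloor$ in (10) shows that this projection is quasi-local. If $X$ is invertible, the same argument applies to the partial sums of
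$$X^{-1/2}=\Lambda^{-1/2}\sum_{k\ge0}\binom{2k}{k}4^{-k}(I-X/\Lambda)^k ,$$
so $X^{-1/2}$ is quasi-local. Taking $X=T^*T$ and $X=TT^*$ gives the following fact.

> **(P)** If $T$ is quasi-local and bounded below by $1/\Lambda$ on $(\ker T)^\perp$, then the orthogonal projections onto its kernel and its range are quasi-local.

These operations are used a fixed number of times below, so all constants remain bounded by an absolute power of $\kappa$.

*Step 2: bounds on the factorization.* Put $A_F=A+BF$ and $\mathbf X_F=(sE-A_F)^{-1}B$. The standard right factors of $\mathbf G$ are
$$\mathbf V_F=\begin{bmatrix}I+F\mathbf X_F\\ D+(C+DF)\mathbf X_F\end{bmatrix}.$$
Whenever $(sE-A)x=Bu$ and $y=Cx+Du$, we have
$$x=(sE-A-HC)^{-1}\big((B+HD)u-Hy\big),\qquad \begin{bmatrix}u\\ y\end{bmatrix}=\mathbf V_F(u-Fx). \tag{11}$$
With $x$ given by the first formula, the map $(u,y)\mapsto u-Fx$ is thus a stable left inverse $\mathbf L_F$ of $\mathbf V_F$. Its norm is at most $\Lambda$.

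Let $\mathbf G_0$ be a unit with $\mathbf G_0^\sim\mathbf G_0=\mathbf V_F^\sim\mathbf V_F$. Then $\mathbf V=\mathbf V_F\mathbf G_0^{-1}$ is an NRCF, and $\mathbf G_0\mathbf L_F$ is a stable left inverse of $\mathbf V$ with norm at most $\Lambda$. Proposition III.1(b),(c) gives $b_{\rm opt}\ge1/\Lambda$.

Evaluating at $z=0$ shows that $V_0$ is bounded below by $1/\Lambda$. Put $M_0=\widehat{\mathbf M}(s_0)$. Since $\widehat{\mathbf N}(s_0)=\mathbf G(s_0)M_0$, condition (C3) gives $\|M_0^{-1}\|\le\Lambda$. After multiplying $\mathbf G_0$ on the left by a constant orthogonal matrix, we may assume that $M_0\succ0$.

*Step 3: decay in $k$.* Set
$$\mathbf\Psi=I-\tfrac{1-z}2EE^\dagger,\qquad\text{so that}\qquad \mathbf\Psi^{-1}=I+\tfrac s{s_0}EE^\dagger,\quad \mathbf\Psi sE=s_0\tfrac{1-z}2E .$$
The matrix $\mathbf\Psi(sE-A_F)$ is affine in $z$, with coefficients of norm at most $\Lambda$. Its inverse is
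$$(sE-A_F)^{-1}+s_0^{-1}\big(I+(sE-A_F)^{-1}A_F\big)E^\dagger , \tag{12}$$
which is stable with norm at most $\Lambda$. By a Neumann series, (12) is analytic and bounded by $\Lambda$ on $|z|\le1+1/\Lambda$. The same therefore holds for $\mathbf V_F$.

On the unit circle, $\mathbf V_F^\sim\mathbf V_F\succeq I/\Lambda$. By Cauchy's estimate for its derivative, its inverse is bounded by $\Lambda$ on an annulus $1\le|z|\le1+1/\Lambda$. On that annulus,
$$\mathbf V=\mathbf V_F(\mathbf V_F^\sim\mathbf V_F)^{-1}\mathbf G_0^\sim,\qquad \|\mathbf G_0^\sim[z]\|\le\|\mathbf G_0\|_\infty\le\Lambda .$$
So $\mathbf V$ has no poles there and is bounded by $\Lambda$. Cauchy's estimate gives the first bound in (5).

*Step 4: decay in $r$.* By (P) and (C1), $EE^\dagger$ is quasi-local. Hence so is the operator on $\mathcal H_2$ given by
$$\mathcal N(x,u)=\mathbf\Psi\big((sE-A)x-Bu\big).$$
Taking $u=Fx$ and using (12) gives a right inverse of $\mathcal N$ with norm at most $\Lambda$. By (P), the projection $\Pi$ onto $\ker\mathcal N$ is quasi-local.

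Let $\mathcal Y(x,u)=(u,Cx+Du)$. By (11), $\mathcal Y$ is bounded below by $1/\Lambda$ on $\ker\mathcal N$, and it maps this kernel onto $\mathbf V_F\mathcal H_2=\mathbf V\mathcal H_2$. Applying (P) to $\mathcal Y\Pi$ shows that the projection onto $\mathbf V\mathcal H_2$ is quasi-local.

Multiplication by $\mathbf V$ is an isometry, so block $(k,0)$ of this projection is $V_kV_0^\top$. Its first $m$ columns are $V_kM_0$, which is therefore quasi-local uniformly in $k$. In particular $M_0^2$ is quasi-local, and hence so is $M_0^{-1}=(M_0^2)^{-1/2}$. Consequently,
$$\operatorname{dist}(V_k,\mathcal S_r)\le\Lambda e^{-r/\Lambda}\quad\text{for all }k.$$
The geometric mean of this bound and $\operatorname{dist}(V_k,\mathcal S_r)\le\|V_k\|$ gives the second bound in (5). ∎

### A scalar lemma

**Lemma A.1.** *For $w\in[0,1]$ and $|\zeta|<1$, put*
$$\tau=1-\zeta,\qquad g=\sqrt{\tau^2+4w\zeta},\qquad d=\frac3{g+2\tau},\qquad \phi=1-(1-w)\tau d,$$
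*where $g=1$ at $\zeta=0$.*

**(a)** *The coefficients of $\zeta^i$ in $d$ and in $\phi/w$ are real polynomials in $w$ of degree at most $i$. The moduli of their coefficients sum to at most $c^{i+1}$.*

**(b)** *For $w\in(0,1]$, the functions $d$ and $\phi$ are analytic in the disc and continuous on its closure. For $|\zeta|=1$,*
$$|\phi|^2+\tfrac13|1-\phi|^2\le1,\qquad \sqrt w\,|d|\le\tfrac32,\qquad \big|wd-\tfrac32\sqrt w\big|\le4|\tau| . \tag{13}$$

*Proof.* (a) The variable $w$ enters $d$ only through $w\zeta$, and $\phi$ vanishes at $w=0$. This gives the polynomial form and the degrees. Both $d$ and $\phi$ are jointly analytic and bounded for $|\zeta|\le1/100$ and complex $|w|\le2$. Cauchy's estimates bound the coefficients.

(b) Write $1-2w=\cos\alpha$. Then $g$ is the product of the principal square roots of $1-e^{\pm\mathrm i\alpha}\zeta$. Thus $g$ is continuous on the closed disc and $\operatorname{Re}g\ge0$. In the open disc,
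$$(g/\tau)^2=1-w+w\Big(\frac{1+\zeta}{1-\zeta}\Big)^2\notin(-\infty,0].$$
Since $g/\tau=1$ at the origin, it follows that $\operatorname{Re}(g\bar\tau)\ge0$ on the closed disc. Hence
$$|g+2\tau|^2\ge|g|^2+4|\tau|^2>0 .$$
On the circle, $|g|^2\ge4w-|\tau|^2$, so $|g+2\tau|\ge2\sqrt w$. This proves the second inequality.

The first inequality is trivial when $\phi=1$. Otherwise,
$$\operatorname{Re}\frac1{1-\phi}=\frac{2+\operatorname{Re}(g/\tau)}{3(1-w)}\ge\frac23,$$
and it follows from the identity $1-|\phi|^2=|1-\phi|^2\big(2\operatorname{Re}\frac1{1-\phi}-1\big)$.

For the third, put $x=|g-2\sqrt w|$. We have $g^2-4w=\tau^2-4w\tau$ and $|g+2\sqrt w|\ge\max(x,2\sqrt w)$. If $x>0$, this gives $x\le|\tau|^2/x+2|\tau|$, so $x\le3|\tau|$. Therefore
$$\big|wd-\tfrac32\sqrt w\big|=\tfrac32\sqrt w\,\frac{|2\sqrt w-g-2\tau|}{|g+2\tau|}\le\tfrac{15}4|\tau| .\qquad∎$$

### Proof of Theorem III.1

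By homogeneity, assume that $\gamma=1$. Since $\sigma_R\le\rho$, we then have $\rho\ge1/\sqrt5$. The discarded tail satisfies $\sum_{k>N}\|R_k\|\le\rho/N^2$, so
$$\|\mathsf H\|^2\le(\sigma_R+\rho/N^2)^2\le1-\delta,\qquad\delta:=\rho^2/N^2 .$$
We work in the complexified spaces.

*Step 1: the averaging kernel.* Let $\mathbb E$ denote averaging over $\zeta=e^{\mathrm i\theta}$ with probability density proportional to
$$\big(\sin(n\theta/2)/\sin(\theta/2)\big)^6,\qquad n=\lfloor N/3\rfloor+1 .$$
This is an even trigonometric polynomial of degree at most $N$. Hence the numbers $\mu_k=\mathbb E\zeta^k$ are real, have modulus at most $1$ and vanish for $|k|>N$.

The displayed function is at most $\min(n,\pi/|\theta|)^6$ on $[-\pi,\pi]$, and its integral is at least $n^5/c$. Therefore
$$\eta:=(\mathbb E|\tau|^4)^{1/4}\le c/N .$$
By evenness,
$$\mathbb E\tau=\tfrac12\mathbb E|\tau|^2\le\tfrac12\eta^2,\qquad 1-\mu_k=\tfrac12\mathbb E|1-\zeta^k|^2\le\tfrac12k^2\eta^2 . \tag{14}$$

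*Step 2: the operators.* Define
$$\mathsf S=I-\mathsf H^*\mathsf H,\qquad \mathsf W=\mathsf T^*\mathsf S\mathsf T,\qquad \mathsf A=\mathsf W^{-1}\mathsf T^*\mathsf S,\qquad \mathsf D=(I-\mathsf W)^{1/2},$$
and write $\|x\|_{\mathsf S}^2=\langle\mathsf Sx,x\rangle$, and likewise for $\mathsf W$. The Hankel identity $\mathsf H\mathsf T=\mathsf T^*\mathsf H$ gives
$$\|\mathsf Tx\|_{\mathsf S}^2=\|x\|_{\mathsf W}^2=\|x\|_{\mathsf S}^2+\|e_0^*\mathsf Hx\|^2 . \tag{15}$$
Thus $\delta I\preceq\mathsf S\preceq\mathsf W\preceq I$. Moreover, $\mathsf A\mathsf T=I$, and $\mathsf T\mathsf A$ is the $\mathsf S$-orthogonal projection onto the range of $\mathsf T$. Hence
$$\|x\|_{\mathsf S}^2=\|\mathsf Ax\|_{\mathsf W}^2+\|x-\mathsf T\mathsf Ax\|_{\mathsf S}^2 . \tag{16}$$

Put $h_j=\sum_{k=j+2}^N\|R_k\|$ and $\theta_j=\sum_{i\ge j}h_i$. Since $\|\mathsf Dx\|=\|\mathsf H\mathsf Tx\|$, we have
$$\|\mathsf D\mathsf T^j\|\le h_j,\qquad \sum_{j\ge0}h_j\le\rho,\qquad \sum_{j\ge0}\theta_j\le\rho/2 . \tag{17}$$

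From now on, $d$ and $\phi$ denote the functions of Lemma A.1 evaluated at $w=\mathsf W$, whose spectrum is a finite subset of $(0,1]$. Put $\mathsf B=\mathsf D^2d$, so that $\phi=I-\tau\mathsf B$. By (13), (15) and (16), both $\mathsf A$ and $\phi\mathsf A$ are contractions in the $\mathsf W$-norm when $|\zeta|=1$.

*Step 3: an approximate trajectory.* Set $\Theta_j=0$ for $j\ge N$, and define backwards
$$\Theta_j=\mathsf Be_j+\phi\mathsf A\Theta_{j+1}. \tag{18}$$
This relation holds for all $j\ge0$, since $\mathsf De_j=0$ for $j\ge N$. By (13) and (17),
$$\|\mathsf W^{1/2}\Theta_j\|\le\tfrac32\theta_j . \tag{19}$$
The same bound holds for $\bar\Theta_j=\mathbb E\Theta_j$. Now put
$$X_j=e_j-\tau\bar\Theta_j,\qquad \nu_j=X_j-\phi\mathsf AX_{j+1}.$$
Averaging (18) gives $\bar\Theta_j=(\mathbb E\mathsf B)e_j+\mathsf A\bar\Theta_{j+1}-\mathbb E(\tau\mathsf B\mathsf A\Theta_{j+1})$. Together with $\mathsf Ae_{j+1}=e_j$, this yields
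$$\nu_j=\tau\Big[(\mathsf B-\mathbb E\mathsf B)e_j-\tau\mathsf B\mathsf A\bar\Theta_{j+1}+\mathbb E(\tau\mathsf B\mathsf A\Theta_{j+1})\Big].$$
Consequently $\mathsf W\nu_j=\mathsf D\omega_j$, where
$$\omega_j=\tau\Big[\big(\mathsf Wd-\mathbb E(\mathsf Wd)\big)\mathsf De_j-\tau\mathsf D\mathsf Wd\,\mathsf A\bar\Theta_{j+1}+\mathbb E(\tau\mathsf D\mathsf Wd\,\mathsf A\Theta_{j+1})\Big].$$

By (13), $\|\mathsf Wd-\mathbb E(\mathsf Wd)\|\le4(|\tau|+\eta)$. By (13) and (19), both $\mathsf Wd\,\mathsf A\Theta_{j+1}$ and $\mathsf Wd\,\mathsf A\bar\Theta_{j+1}$ have norm at most $\frac94\theta_{j+1}$. Hence $\|\omega_j\|\le4\theta_j|\tau|(|\tau|+\eta)$, and
$$\Omega:=\sum_{j\ge0}\|\omega_j\|\le2\rho|\tau|(|\tau|+\eta),\qquad \mathbb E\Omega^2\le16\rho^2\eta^4 . \tag{20}$$

*Step 4: a dissipation inequality.* Fix $|\zeta|=1$, and define
$$Z_k=X_{-k-1}\ \ (k<0),\qquad Z_k=\phi\mathsf AZ_{k-1}\ \ (k\ge0),\qquad Y_k=e_0^*\mathsf HZ_k .$$
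We claim that convolution with $(Y_k)_{k\in\mathbb Z}$ has squared norm at most $1+5N^2\Omega^2$.

Take a finitely supported sequence $u$, and put
$$\xi_k=\sum_lZ_{k-l}u_l,\qquad f_k=e_0^*\mathsf H\xi_k,\qquad y_k=\mathsf A\xi_{k-1},\qquad v_k=\xi_k-\phi y_k .$$
Then $f=Y*u$ and $v_k=\sum_{j\ge0}\nu_ju_{k+j+1}$. So $\mathsf Wv_k=\mathsf Do_k$, where $o_k=\sum_{j\ge0}\omega_ju_{k+j+1}$. The sequence $o$ is finitely supported, and $\|o\|\le\Omega\|u\|$.

Relations (16), (13) and (15) give, in this order,
$$\begin{aligned}
\|\xi_{k-1}\|_{\mathsf S}^2&=\|y_k\|_{\mathsf W}^2+\|\xi_{k-1}-\mathsf Ty_k\|_{\mathsf S}^2,\\
\|y_k\|_{\mathsf W}^2&\ge\|\phi y_k\|_{\mathsf W}^2+\tfrac13\|y_k-\phi y_k\|_{\mathsf W}^2,\\
\|\phi y_k\|_{\mathsf W}^2&=\|\xi_k\|_{\mathsf S}^2+\|f_k\|^2+\|v_k\|_{\mathsf W}^2-2\operatorname{Re}\langle\mathsf D\xi_k,o_k\rangle .
\end{aligned}$$
Next, put
$$q_k:=\xi_{k-1}-\mathsf T\xi_k=(\xi_{k-1}-\mathsf Ty_k)+\mathsf T(y_k-\phi y_k)-\mathsf Tv_k .$$
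The Cauchy–Schwarz inequality with weights $1,3,1$ gives
$$\delta\|q_k\|^2\le\|q_k\|_{\mathsf S}^2\le5\Big(\|\xi_{k-1}-\mathsf Ty_k\|_{\mathsf S}^2+\tfrac13\|y_k-\phi y_k\|_{\mathsf W}^2+\|v_k\|_{\mathsf W}^2\Big).$$
Combining these relations, we obtain
$$\|f_k\|^2+\tfrac\delta5\|q_k\|^2\le\|\xi_{k-1}\|_{\mathsf S}^2-\|\xi_k\|_{\mathsf S}^2+2\|\mathsf D\xi_k\|\,\|o_k\| . \tag{21}$$

For all sufficiently negative $k$, the vector $\xi_k=\sum_le_{l-k-1}u_l$ lies in $\ker\mathsf H$, so $\|\xi_k\|_{\mathsf S}=\|u\|$. Since $o$ is finitely supported, summing (21) shows that $f$ and $q$ are square summable.

Iterating $\xi_k=q_{k+1}+\mathsf T\xi_{k+1}$ and using $\mathsf D\mathsf T^N=0$ gives
$$\mathsf D\xi_k=\sum_{j=0}^{N-1}\mathsf D\mathsf T^jq_{k+j+1}.$$
By (17), the sequence $\mathsf D\xi$ has norm at most $\rho\|q\|$. The sum of (21) therefore yields
$$\|f\|^2\le\|u\|^2+2\rho\Omega\|q\|\|u\|-\tfrac\delta5\|q\|^2\le\Big(1+\frac{5\rho^2\Omega^2}\delta\Big)\|u\|^2 .$$
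Since $\delta=\rho^2/N^2$, this proves the claim.

*Step 5: averaging.* Put $\bar Y_k=\mathbb EY_k$. By Jensen's inequality and (20), convolution with $\bar Y$ has squared norm at most
$$1+80N^2\rho^2\eta^4\le1+c\rho^2/N^2 .$$
So the $\bar Y_k$ are the Fourier coefficients of a bounded function with this squared norm bound. Convolving that function with the kernel of Step 1 does not increase its norm. Hence
$$\Big\|\sum_{|k|\le N}\mu_k\bar Y_kz^k\Big\|_\infty^2\le1+c\rho^2/N^2 . \tag{22}$$

Define $Q_k=\mu_k\bar Y_k$ for $0\le k\le N$. For $1\le k\le N$, we have
$$\bar Y_{-k}=R_k-(\mathbb E\tau)\,e_0^*\mathsf H\bar\Theta_{k-1}.$$
By (14), (15), (17) and (19), it follows that $\sum_{k=1}^N\|\bar Y_{-k}-R_k\|\le\rho\eta^2$. Using (14) once more, the function in (22) differs from $\mathbf R+\mathbf Q$ by at most
$$\rho\eta^2+\tfrac12\rho\eta^2+\rho/N^2\le c\rho/N^2 .$$
Since $\rho\ge1/\sqrt5$ and $1=\sigma_R^2+4\rho^2/N^2$, squaring gives (6).

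*Step 6: the polynomial form.* We have $\phi\mathsf A=(\phi\mathsf W^{-1})\mathsf T^*\mathsf S$. By Lemma A.1(a), the coefficients of $\zeta^i$ in $\phi\mathsf A$ and in $\mathsf B$ are universal real polynomials in $\mathsf H^*\mathsf H,\mathsf T,\mathsf T^*$. They have degree at most $c(i+1)$ and absolute coefficient sum at most $c^{i+1}$. Moreover,
$$\bar\Theta_0=\sum_{j=0}^{N-1}\mathbb E\big[(\phi\mathsf A)^j\mathsf B\big]\mathsf T^je_0,$$
$$\bar Y_k=e_0^*\mathsf H\Big(\mathbb E\big[(\phi\mathsf A)^{k+1}\big]e_0-\mathbb E\big[\tau(\phi\mathsf A)^{k+1}\big]\bar\Theta_0\Big)\qquad(0\le k\le N).$$

Each average is applied to a product of at most $N+2$ functions that are analytic in the disc and continuous on its closure. It therefore keeps only the Taylor terms of total order $i\le N$, with weights $\mu_i$. There are at most $\binom{2N+2}{N}$ such terms. Each has degree at most $c(2N+2)$ and absolute coefficient sum at most $c^{2N+2}$. At most two averages are multiplied together, which proves (7) with the stated bounds. ∎

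### Proof of Theorem IV.1(a)

The bound on $b_{\rm opt}$ is part of Lemma III.1. Put $R_k=V_k^\top$, so that $\mathbf V^\sim=V_0^\top+\mathbf R$ and $\sigma_R=\sigma<1$. We claim that some polynomial $\mathbf Q$ of degree at most $r$ satisfies
$$\|\mathbf R+\mathbf Q\|_\infty^2\le\sigma^2+\Lambda/r^2,\qquad \sum_k\operatorname{dist}(Q_k,\mathcal S_r)\le e^{-r/\Lambda}. \tag{23}$$

If $\sigma=0$, take $\mathbf Q=0$. Otherwise, put $\vartheta=\log(e/\sigma)\ge1$. For $k\ge1$, we have $\|R_k\|\le\min(\sigma,\Lambda e^{-k/\Lambda})$. Taking the geometric mean gives $\rho\le\Lambda\sqrt\sigma$. Since $\sigma\vartheta^2\le2$,
$$\rho\vartheta\le\Lambda . \tag{24}$$

Summing (5) over the antidiagonals shows that $\mathsf H$ is quasi-local uniformly in $N$. Fix $\lambda=1/\Lambda$ with $\|\mathsf H\|_{(\lambda)}\le\Lambda$. The operators $\mathsf T$ and $e_0$ have radius $0$, and $\gamma\ge\sigma$. Hence (7) gives
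$$\sum_{k=0}^N\|Q_k\|_{(\lambda)}\le(N+1)\,\Lambda\,c^N(\Lambda/\sigma)^{2cN}\le e^{\Lambda_1N\vartheta},$$
for some $\Lambda_1\ge1$ bounded by an absolute power of $\kappa$. Choose
$$N=\Big\lfloor\frac{\lambda r}{2\Lambda_1\vartheta}\Big\rfloor\le r .$$

If $N\ge1$, then (10) bounds the sum of distances in (23) by $e^{-\lambda r/2}$. Also $\rho/N\le4\Lambda_1\rho\vartheta/(\lambda r)\le\Lambda/r$ by (24), so (6) gives the first bound in (23).

If $N=0$, then $r<2\Lambda_1\vartheta/\lambda$. By (24), $\|\mathbf R\|_\infty\le\rho\le\Lambda/r$, and $\mathbf Q=0$ satisfies (23).

Finally, replace each coefficient of $V_0^\top-\mathbf Q$ by a nearest matrix of radius $r$. The result is feasible for (8). By (5) and (23), this replacement changes the cost by at most $\Lambda e^{-r/\Lambda}$, which is at most $\Lambda/r^2$ after enlarging $\Lambda$. Hence $\beta_r^2\le\sigma^2+\Lambda/r^2$, and Proposition III.1(c) completes the proof. ∎

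### Proof of Theorem V.1

Put $\chi=t^2/n=1/(100n^2)$. We will use the identities
$$P^\top P+\nabla^\top\nabla=PP^\top+\nabla^\top\nabla=I .$$
For two nodes $i,i'$ on the same ring $\mathcal R$, the Cauchy–Schwarz inequality along the shorter arc gives
$$|u_i-u_{i'}|^2\le2n\|\nabla u\|_{\mathcal R}^2, \tag{25}$$
where $\|\cdot\|_{\mathcal R}$ is the norm of the restriction to $\mathcal R$.

*Step 1: the centralized margin.* In (25), choose $i'$ to minimize $|u_{i'}|$ on the ring. Using $(x+y)^2\le\frac54x^2+5y^2$, we get
$$t^2|u_i|^2\le\tfrac54\chi\|u\|_{\mathcal R}^2+\tfrac1{10}\|\nabla u\|_{\mathcal R}^2 .$$
Each of $\Sigma$ and $J^\top$ reads at most one node per ring. So both $B_2^\top B_2$ and $t^2JJ^\top$ are bounded above by $\frac54\chi I+\frac1{10}\nabla^\top\nabla$. In particular,
$$PP^\top+\tfrac54t^2JJ^\top\preceq h^2I,\qquad h^2:=1+\tfrac{25}{16}\chi .$$
For all $u,u'$, it follows that
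$$\begin{aligned}\|Pu'+B_1u\|^2&\le h^2\big(\|u'\|^2+\tfrac45\|\nabla u\|^2\big),\\ \|B_2u\|^2+\|Pu\|^2&\le h^2\|u\|^2-\tfrac9{10}\|\nabla u\|^2 .\end{aligned}$$
The Hankel operator of $\mathbf G$ acts as $(u,u')\mapsto(B_1u+Pu',\,B_2u,\,Pu)$. Since $\frac45h^2\le\frac9{10}$, adding the two inequalities shows that its norm is at most $h$.

Let the subscripts $+$ and $-$ denote the parts of a function with nonnegative and negative powers of $z$. Take $v=v_-$ of unit norm, and write $w=\mathbf Vv=(u,\mathbf Gu)$. Then $w_+$ is orthogonal to $\mathbf V\mathcal H_2$. As $\mathbf G$ is stable, this subspace contains $(u_+,\mathbf Gu_+)$. Hence
$$\|w_+\|\le\|w_+-(u_+,\mathbf Gu_+)\|=\|(\mathbf Gu_-)_+\|\le h\|w_-\| .$$
Since $\|w\|=1$ and $\sigma$ is the supremum of $\|w_+\|$, we get $\sigma^2\le h^2/(1+h^2)$. Thus
$$b_{\rm opt}^2\ge\frac1{1+h^2}\ge\frac12-0.4\,\chi . \tag{26}$$

*Step 2: the constraint imposed by the radius.* Let $i_0$ be node $0$ of the ring of generation $0$. A path from $i_0$ can reach a ring only through that ring's node $0$, and a detour through a child ring never shortens a path. So the ball of radius $r$ around $i_0$ contains no node numbered $r+1$. It also contains no node of generation $r+1$.

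Let $\mathbf K$ be the controller of a stabilizing NRF law of radius $r$. The map $\mathbf Z=\mathbf K(I-\mathbf G\mathbf K)^{-1}$ is stable, and $\mathbf K=\mathbf Z(I+\mathbf G\mathbf Z)^{-1}$. Since $\mathbf G[0]=0$, the value $\mathbf K[0]=\mathbf Z[0]$ is finite.

Row $i_0$ of $[I-\mathbf\Phi\ \ \ \mathbf\Gamma]$ is nonzero and supported in the ball. Multiply it by the power of $z$ that makes it finite and nonzero at $z=0$, and call the resulting value $[\ell^\top\ \ \ell_y^\top]$. From $(I-\mathbf\Phi)\mathbf K=\mathbf\Gamma$ we get $\ell^\top\mathbf Z[0]=\ell_y^\top$. Thus $\ell$ is real, nonzero and supported in the ball, and
$$\ell^\top\mathbf Z[0]\begin{bmatrix}0\\ I\end{bmatrix}=0, \tag{27}$$
where the identity block corresponds to the second group of outputs in (9).

If instead $\mathbf Z$ has radius $r$, the coordinate vector of $i_0$ has the same properties. The rest of the proof uses only these properties of $\ell$.

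*Step 3: a test signal.* The vector $\ell$ vanishes somewhere on every ring, so $g=\nabla\ell$ is nonzero. Scale $\ell$ so that $\|g\|=1$. By (25) and the support of $\ell$,
$$B_2\ell=0,\qquad\|B_1\ell\|=t,\qquad\|\ell\|^2\le2n^2,\qquad\|J^\top P\ell\|^2\le2n .$$

Let $v_0$ equal the constant $g_i/t$ on each child ring $\mathcal R_i$, and vanish on the ring of generation $0$. Since $g$ vanishes on generation $r+1$,
$$\nabla v_0=0,\qquad Pv_0=v_0,\qquad B_1^\top v_0=\nabla^\top g,\qquad\|B_2v_0\|=1,\qquad\|v_0\|^2=1/\chi .$$

Put $v=v_0+z\ell$, so that $\|v\|^2\le1.02/\chi$, and let $f=(\mathbf G^\sim\mathbf G-I)v$. We have
$$\mathbf G^\sim\mathbf G-I=-\nabla^\top\nabla+B_1^\top B_1+B_2^\top B_2+zB_1^\top P+z^{-1}P^\top B_1 .$$
In the coefficient of $z$, the terms $-\nabla^\top g$ and $B_1^\top v_0$ cancel. This leaves
$$f=(B_2^\top B_2v_0+P^\top B_1\ell)+zB_1^\top B_1\ell+z^2B_1^\top P\ell .$$
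Since $n\ge4$, it follows that
$$\langle f,v\rangle=2+t^2,\qquad\|f\|^2\le4t^2+t^4+2nt^2\le0.04 . \tag{28}$$

*Step 4: the margin.* The signal $\mathbf Gv$ has no constant term, and its coefficient of $z$ is $(0,B_2v_0)$. Since $\mathbf Z$ is stable and $v$ has degree one, (27) gives $\langle\mathbf Z\mathbf Gv,v\rangle=0$.

Let $w'=(v-f,\mathbf Gv)$, so that $[I\ \ \mathbf G^\sim]w'=2v$. Using $(I-\mathbf K\mathbf G)^{-1}=I+\mathbf Z\mathbf G$, we get
$$\Big\langle\mathbf T\begin{bmatrix}v\\0\end{bmatrix},w'\Big\rangle=\langle v+\mathbf Z\mathbf Gv,\,2v\rangle=2\|v\|^2 .$$
By (28),
$$\|w'\|^2=2\|v\|^2-\langle f,v\rangle+\|f\|^2\le2\|v\|^2-1.96 .$$
The Cauchy–Schwarz inequality now gives
$$b(\mathbf K)^2\le\frac{\|w'\|^2}{4\|v\|^2}\le\frac12-\frac{0.49}{1.02}\,\chi\le\frac12-0.48\,\chi .$$
Comparing with (26), the loss is at least $0.08\,\chi=1/(5000(r+1)^2)$. ∎
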